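\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}

\newcommand{\optstd}{\textnormal{opt}_{\textnormal{std}}}
\newcommand{\optbs}{\textnormal{opt}_{\textnormal{bs}}}
\newcommand{\optag}{\textnormal{opt}_{\textnormal{ag,weak}}}
\newcommand{\optlie}{\textnormal{opt}_{\textnormal{lie}}}
\newcommand{\capstd}{\textnormal{opt}_{\textnormal{cap,std}}}
\newcommand{\capag}{\textnormal{opt}_{\textnormal{cap,ag,weak}}}
\newcommand{\caplie}{\textnormal{opt}_{\textnormal{cap,lie}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\textnormal{Bin}}

\begin{document}

\title{Sharp constants for agnostic mistake-bounded online learning with bandit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
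\maketitle

\begin{abstract}
Geneson, Li, and Tang proved that a family of functions with $k$ outputs and standard mistake bound $d$ can be learned from bandit feedback with $O(dk\ln k+k\eta)$ mistakes in the presence of $\eta$ corruptions. They asked for the best constants. We determine the worst case up to a factor of $1+o(1)$ as $k\to\infty$, uniformly in $d\ge2$ and $\eta\ge0$. If $\mu\ge\eta$ solves $\mu-\eta-\eta\ln(\mu/\eta)=(d-1)\ln k$, then the answer is $k\mu$ for $\eta$ corrupted rounds and $k(\mu+\eta)$ for $\eta$ corrupted inputs. We also find the second-order term over a wide range of large $\eta$, and we attain the optimal leading term with a number of arithmetic operations per round that is polynomial in $k$ and $\eta$ for fixed $d$.
\end{abstract}

\section{Introduction}

A deployed classifier is often told only whether its answer was accepted. Even this signal can mislead it, either because a correct answer is occasionally rejected or because a few inputs do not follow the rule being learned. This paper asks how many mistakes such feedback costs. The order of magnitude is known. We find the leading term, and it turns out to be different for the two kinds of corruption.

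\subsection{The mistake-bound model}

We work in the model of Angluin \cite{angluin} and Littlestone \cite{littlestone}, and all learners are deterministic. Let $F$ be a family of functions from a set $X$ to $Y=\{0,\dots,k-1\}$, where $k\ge2$. An adversary hides a member of $F$ and presents inputs one at a time, and the learner guesses each output. In the \emph{standard} scenario the true output is then revealed. In the \emph{bandit} scenario the learner only hears YES or NO. The smallest numbers of mistakes that a learner can guarantee are denoted $\optstd(F)$ and $\optbs(F)$.

Improving on Auer and Long \cite{auer}, Long \cite{long} showed that the maximum of $\optbs(F)$ over families with $\optstd(F)=d$ lies between $(1-o(1))(d-2)k\ln k$ and $(1+o(1))dk\ln k$; see also \cite{geneson}. For $d=2$, Geneson and Tang \cite{gt24} proved an upper bound of $\lceil k\ln k\rceil+2k$ and a lower bound of about $\frac14k\log_2k$ when $k$ is a power of $2$. Throughout, $o(1)$ refers to $k\to\infty$, and the constants in $O(\cdot)$ are absolute.

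\subsection{Agnostic learning}

Two agnostic versions of the bandit scenario appear in the literature. In both, $\eta$ is a nonnegative integer and every NO counts as a mistake.

\begin{definition}
In the \emph{lie scenario} \cite{filmus,gt24}, there must be a \emph{target} $f\in F$ for which at most $\eta$ of the adversary's answers are false. In the \emph{exception scenario} \cite{glt}, the adversary answers truthfully about a hidden function $h:X\to Y$ that differs from a target $f\in F$ on at most $\eta$ inputs. The optimal mistake bounds are denoted $\optlie(F,\eta)$ and $\optag(F,\eta)$, respectively. Their maxima over all $F$ with $k$ outputs and $\optstd(F)=d$ are denoted $\optlie(k,d,\eta)$ and $\optag(k,d,\eta)$.
\end{definition}

For $k=2$, bounds linear in $d+\eta$ go back to \cite{auer,cesa}, and Filmus et al \cite{filmus0} obtained $2\eta+O(\sqrt{\eta d}+d)$. For general $k$, the papers \cite{filmus,gt24} gave an upper bound of $O((d+\eta)k\ln k)$ and a lower bound of $\Omega(dk\ln k+k\eta)$. Geneson, Li, and Tang \cite{glt} closed this gap by proving
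\begin{equation}\label{eq:glt}
\optag(F,\eta)=O((k\ln k)\optstd(F)+k\eta).
\end{equation}
Their estimate is about $3k(d\ln(3k)+\eta\ln3)$, while the lower bound in \cite{gt24} is about $\frac12(dk\ln k+k\eta)$. They left the best constants as an open problem.

\subsection{Learning with operation caps}

The paper \cite{glt} also introduced caps on computation. Before each round the learner selects, based on the history, an acyclic circuit that computes its guess from the entries of the input. Unary gates, including piecewise ones, are free, but at most $a$ binary arithmetic operations may be used. We write $\capstd(F,a)$, $\caplie(F,\eta,a)$, and $\capag(F,\eta,a)$ for the resulting mistake bounds. If $M=\capstd(F,a)$, it is shown in \cite{glt} that $ak^{O(Mk\ln k+k\eta)}$ operations per round suffice to guarantee $O(Mk\ln k+k\eta)$ mistakes.

\subsection{Our results}

Our bounds involve the exponent in the Chernoff bound for the event that a Poisson variable with mean $u$ is at most $\eta$.

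\begin{definition}
For $u\ge\eta$, let $I_\eta(u)=u-\eta-\eta\ln(u/\eta)$, with $I_0(u)=u$. Let $\mu_\eta:[0,\infty)\to[\eta,\infty)$ be the inverse of $I_\eta$, and set $\mu_\eta(D)=\eta$ for $D<0$. We write $L=4+\ln k$ throughout the paper.
\end{definition}

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. For integers $k\ge2$, $d\ge1$, and $\eta\ge0$, let
\begin{align*}
D^+&=(d-1)\ln k+7d\ln L+Cd,\\
D^-&=(d-1)\ln k-C\bigl(d+\ln L+\ln(\eta+1)\bigr).
\end{align*}
Then both $\optlie(k,d,\eta)$ and $\optag(k,d,\eta)-(k-2)\eta$ lie between $k\mu_\eta(D^-)$ and $k\mu_\eta(D^+)$.
\end{thm}

In particular, with $\mu=\mu_\eta((d-1)\ln k)$, we have uniformly in $d\ge2$ and $\eta\ge0$ that
\[
\optlie(k,d,\eta)=(1+o(1))k\mu,\qquad \optag(k,d,\eta)=(1+o(1))k(\mu+\eta).
\]
So the worst case is not a linear combination of the two terms in \eqref{eq:glt}. The best pairs of constants in \eqref{eq:glt} form a curve, which we determine exactly. The case $\eta=0$ gives the leading term $(d-1)k\ln k$ for ordinary bandit learning, closing the gaps in \cite{gt24,long} for every fixed $d\ge2$. For large $\eta$, the theorem extends the bound of \cite{filmus0} to every $k$, and it gives the constant in the square-root term when $k\to\infty$ and $\ln\eta=o(d\ln k)$.

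Section~\ref{s:basic} collects some basic facts. We prove the upper bound of Theorem~\ref{main} in Section~\ref{s:upper} and the lower bound in Section~\ref{s:lower}. In Section~\ref{s:compare}, we derive the consequences above, and we reduce the factor $k^{O(Mk\ln k+k\eta)}$ in the operation cap to $(k+\eta/M)^{O(M)}$. Section~\ref{s:conclusion} lists what remains open.

\section{Basic results}\label{s:basic}

We begin with the properties of $I_\eta$ that we will use.

\begin{lem}\label{lem:rate}
Let $u\ge\eta$, $D\ge0$, and $0\le s\le1$.
\begin{enumerate}
\item[(a)] $(u-\eta)^2\le2uI_\eta(u)$. If $\eta>0$, then $\frac\eta2\ln^2(u/\eta)\le I_\eta(u)\le\frac{(u-\eta)^2}{2\eta}$.
\item[(b)] $s^2I_\eta(u)\le I_\eta(\eta+s(u-\eta))\le sI_\eta(u)$.
\item[(c)] $I_\eta$ is $1$-Lipschitz, and $\eta+D\le\mu_\eta(D)\le\eta+\sqrt{2\eta D}+D$.
\end{enumerate}
\end{lem}

\begin{proof}
The case $\eta=0$ is immediate, so let $\eta>0$. We have $I_\eta(\eta+v)=\int_0^v\frac{w}{\eta+w}\,dw$ and $I_\eta(\eta e^\lambda)=\eta(e^\lambda-1-\lambda)$, which give (a). For (b), write $I_\eta(\eta+sv)=s^2\int_0^v\frac{w}{\eta+sw}\,dw$ and use $s(\eta+w)\le\eta+sw\le\eta+w$. The first two claims in (c) hold because $\frac{w}{\eta+w}\le1$. The last follows from $\ln(1+\sqrt{2t}+t)\le\sqrt{2t}$ with $t=D/\eta$.
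\end{proof}

For the upper bounds, fix an algorithm $A$ that makes at most $d\ge1$ mistakes on $F$ in the standard scenario. Given a sequence $\sigma$ of input-output pairs, let $A_\sigma(x)$ be the guess of $A$ on $x$ after the history $\sigma$, or $0$ if $A$ has no valid guess there. For $f\in F$, call $\sigma$ an \emph{$f$-record} if its outputs agree with $f$ and $A$ errs on every term when it is run on $\sigma$.

\begin{lem}\label{lem:record}
An $f$-record $\sigma$ has length at most $d$. If its length is $d$, then $A_\sigma=f$.
\end{lem}

\begin{proof}
Otherwise $A$ can be made to err $d+1$ times on the hidden function $f$.
\end{proof}

Our learners discard every round that ends in YES. We therefore number only the rounds that end in NO, and we call their inputs $x_1,x_2,\dots$. The following notation lets us treat both scenarios at once. In the exception scenario, let $R_t$ be the set of outputs that were rejected for the input $x_t$ before round $t$, and let $S=(k-2)\eta$. In the lie scenario, let $R_t=\emptyset$ and $S=0$. In both cases $R_t\ne Y$, and our learners always guess outside $R_t$. Call round $t$ a \emph{hit} for $f$ if the guess is $f(x_t)$, and \emph{stale} for $f$ if $f(x_t)\in R_t$.

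\begin{lem}\label{lem:stale}
In either scenario, the target has at most $\eta$ hits and at most $S$ stale rounds.
\end{lem}

\begin{proof}
In the lie scenario, each hit is a false answer and no round is stale. In the exception scenario, hits and stale rounds occur only at the inputs where $h\ne f$. Each such input causes at most $k-1$ mistakes. At most one of them is a hit, and only those after the hit are stale.
\end{proof}

\section{Upper bounds}\label{s:upper}

We use two learners. The first already gives the correct leading term for all $\eta$ when $d\ge2$. The second removes a loss of $d\ln(\eta/d)$ from the argument of $\mu_\eta$ when $\eta$ is large.

\subsection{Weighted voting}

Like the learners in \cite{auer,glt,gt24,long}, the first learner takes a weighted vote \cite{lw} among copies of $A$. Giving unequal weights to the successors of a copy is the idea behind \eqref{eq:glt}. We add two things. A copy abstains on inputs that it regards as exceptions. We also use the fact that the winning output has at least the weight of any one voter, which replaces $d$ by $d-1$. The same saving appears for $d=2$ and $\eta=0$ in \cite{gt24}, and for finitely many experts in \cite{filmus}.

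\begin{thm}\label{thm:vote}
Let $\alpha,\beta>0$ with $\alpha+\beta<1$. In either scenario, there is a learner that does not depend on $\eta$ and makes at most
\[
S+k\cdot\frac{(d-1)\ln k+d\ln(1/\alpha)+\eta\ln(1/\beta)+1}{1-\alpha-\beta}
\]
mistakes.
\end{thm}

\begin{proof}
Let $\tau=1-\alpha-\beta$ and $\rho=1-\tau/k$. A copy is a triple $(\sigma,E,w)$ consisting of a history, a set of inputs, and a weight. Initially there is one copy, with $\sigma$ and $E$ empty and $w=1$. On input $x$, a copy abstains if $x\in E$, and otherwise it votes for $A_\sigma(x)$. To \emph{split} a voting copy at $x$, we do the following.
\begin{enumerate}
\item If $|\sigma|<d$, then for each $y\ne A_\sigma(x)$ we create a child with history $\sigma$ followed by $(x,y)$, set $E$, and weight $\alpha w/k$.
\item We change the weight of the original copy to $\beta w$. In the exception scenario, we also add $x$ to its set $E$.
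\end{enumerate}
A split lowers the total weight by at least $\tau w$.

In round $t$, as long as some copy votes for an element of $R_t$, the learner splits that copy at $x_t$. This terminates because the split copy then abstains and histories have length at most $d$. The learner next guesses an output outside $R_t$ with the largest weighted vote. After the NO, it multiplies the weights of the copies that abstained by $\rho$, and it splits the copies that voted for its guess.

Let $f$ be the target. We follow a \emph{true copy} whose history is an $f$-record, starting with the initial copy. When the true copy is split at $x$, we stay with it if its vote was $f(x)$. Otherwise we move to its child with the pair $(x,f(x))$, which exists by Lemma~\ref{lem:record}. We move at most $d$ times. Each stay corresponds to a new false answer in the lie scenario, and to a new input at which $f(x)$ has been rejected in the exception scenario. So we stay at most $\eta$ times, and the true copy abstains only in stale rounds. After $s$ abstentions, its weight is at least $w^*\rho^s$, where $w^*=(\alpha/k)^d\beta^\eta$.

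Let $W$ be the total weight and let $Z=W/(w^*\rho^s)$. The splits before a guess do not increase $Z$. At the time of the guess, let $U$ be the abstaining weight and let $V\ge(W-U)/k$ be the winning vote. The NO lowers $W$ by at least $\tau U/k+\tau V\ge\tau W/k$. So $Z$ does not increase when the true copy abstains. When the true copy votes, we also have $V\ge w^*\rho^s$, so $Z$ drops by at least $\tau\max(Z/k,1)$.

Let $\Phi(Z)=Z$ for $Z\le k$ and $\Phi(Z)=k+k\ln(Z/k)$ for $Z\ge k$. This function is concave with derivative $\min(1,k/Z)$, so $\Phi(Z)$ drops by at least $\tau$ in each round where the true copy votes. It stays positive and starts at
\[
\Phi(1/w^*)=k\bigl(1+(d-1)\ln k+d\ln(1/\alpha)+\eta\ln(1/\beta)\bigr).
\]
By Lemma~\ref{lem:stale}, there are at most $S$ other rounds.
\end{proof}

\begin{cor}\label{cor:vote}
Let $m$ be the optimal mistake bound for $F$ in either scenario, and let $n=(m-S)/k$. If $n>\max(\eta,d)$, then
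\[
I_\eta(n)\le(d-1)\ln k+d\ln(n/d)+d+1.
\]
\end{cor}

\begin{proof}
For all $\alpha,\beta\in(0,1)$ we have
\[
n(1-\alpha-\beta)\le(d-1)\ln k+d\ln(1/\alpha)+\eta\ln(1/\beta)+1.
\]
This is Theorem~\ref{thm:vote} if $\alpha+\beta<1$, and it is trivial otherwise. Take $\alpha=d/n$ and $\beta=\eta/n$, or let $\beta\to0$ if $\eta=0$.
\end{proof}

\subsection{Voting at several scales}

The term $d\ln(n/d)$ pays for specifying the exact rounds in which $A$ is updated. To avoid it, we approximate the target by copies that skip most of their updates, and we compare approximations at successive scales. This is the chaining method of Alon et al \cite{alon}, applied to the scheduled copies of \cite{bps,daniely}. Ashkezari and Ben-David \cite{ab26} recently used the method for multiclass regret with full feedback. We carry it out by a change of measure, in the spirit of \cite{audibert}. To keep the constant sharp, we start the chain at a fine scale and track variances of order $1/k$. We also interleave greedy rounds, which preserve the coefficient $d-1$.

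\begin{lem}\label{lem:chain}
Suppose that the adversary can force $m$ mistakes in one of the two scenarios, where $N=m/k\ge dL^7$. Let $0<\lambda\le1$ and $\theta=1-e^{-\lambda}$. Then
\[
\theta\,\frac{m-S}{k}-\lambda\eta\le D_1+4,
\]
where
\[
D_1=(d-1)\ln k+2d\ln L+2d+\frac{\lambda^2N}{2L^2}+106\lambda H,\qquad H=\sqrt{Nd/L}.
\]
\end{lem}

\begin{proof}
We define a learner for the first $m$ mistakes, and then we examine a play in which it makes all $m$ of them.

\medskip\noindent\emph{The weights.}
A \emph{schedule} $g$ consists of a set $T_g\subseteq\{1,\dots,m\}$ of size at most $d$ and an output $y_s$ for each $s\in T_g$. Its vote in round $t$ is $g_t=A_\sigma(x_t)$, where $\sigma$ lists the pairs $(x_s,y_s)$ with $s\in T_g$ and $s<t$. It is \emph{finished} in round $t$ if this $\sigma$ has length $d$. Let $p=d/m$ and $\pi(g)=e^{-d}(p/k)^{|T_g|}$, so that $\sum_g\pi(g)\le e^{-d}(1+p)^m\le1$. Define
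\[
r_j=\min(1,4^jL^2p),\qquad\gamma_j=\min(1,2^jdL/H),
\]
and let $J$ be the least index with $r_J=1$. Then $1\le J\le L+\ln(N/d)$. The function $(L+\ln y)^2/\sqrt y$ is decreasing for $y\ge1$, and $N/d\ge L^7$, so
\begin{equation}\label{eq:J}
\frac{J^2dL}{H}\le\Bigl(1+\frac{7\ln L}{L}\Bigr)^2<13.
\end{equation}
The learner keeps a weight $w_0(g)$ for each schedule, initially $\pi(g)$. For $1\le j\le J$, it also keeps a weight $w_j(g,g')$ for each ordered pair of schedules, initially $\pi(g)\pi(g')$. Let $W_j$ be the sum of the weights $w_j$, and let
\[
P=W_0\prod_{j=1}^JW_j^{\lambda/\gamma_j}.
\]
We write $P_t$ for the value after round $t$. Note that $P_0\le1$ and $P_t>0$.

\medskip\noindent\emph{The learner.}
In round $t$, the learner selects some $z_t\in Y$. It guesses $z_t$ if $z_t\notin R_t$, and any output outside $R_t$ otherwise. For $y\in Y$, let
\begin{align*}
\xi_t(y)&=\one[y\notin R_t]\bigl(1/k-\one[y=z_t]\bigr),\\
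c_t(y)&=\one[y\notin R_t]\bigl(\theta/k-\lambda\one[y=z_t]\bigr).
\end{align*}
For $y\notin R_t$, let $v(y)$ be the fraction of $W_0$ held by finished schedules that vote for $y$, and let $v$ be the largest of these fractions.

If $v>1/k$, the round is \emph{greedy}. The learner selects $z_t\notin R_t$ with $v(z_t)=v$. It multiplies each $w_0(g)$ by $e^{b_t(g)}$, where
\[
b_t(g)=\theta/k-\lambda\one[g\text{ is finished and }g_t=z_t],
\]
and it leaves the other weights alone. Since $e^{\theta/k}\le1/(1-\theta/k)$, we get
\begin{equation}\label{eq:greedy}
P_t=e^{\theta/k}(1-\theta v)P_{t-1}\le\bigl(1-\theta(v-1/k)\bigr)P_{t-1}.
\end{equation}

Otherwise the round is \emph{balanced}. The learner multiplies each $w_0(g)$ by $e^{b_t(g)}$, where now $b_t(g)=c_t(g_t)$, and it multiplies each $w_j(g,g')$ by
\[
\exp\Bigl(\gamma_j\bigl(\xi_t(g'_t)-\xi_t(g_t)\bigr)-\frac{2\gamma_j^2}{k}\one[g_t\ne g'_t]\Bigr).
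\]
It selects the $z_t\in Y$ that minimizes the resulting value of $P_t$.

If $z_t$ were uniformly random in $Y$, then each of these multipliers would have mean at most $1$. For $w_0$, the mean is $1$ or $e^{\theta/k}(1-\theta/k)$. For $w_j$, the difference $\xi_t(g'_t)-\xi_t(g_t)$ has mean $0$, absolute value at most $1$, and variance at most $\frac2k\one[g_t\ne g'_t]$, so the claim follows from $e^x\le1+x+x^2$ for $|x|\le1$. By Jensen's inequality, $\ln P_t$ would have mean at most $\ln P_{t-1}$. Hence $P_t\le P_{t-1}$ in rounds of both types.

\medskip\noindent\emph{An invariant.}
Fix a play with $m$ mistakes and target $f$, and let $B_t=\sum_{s\le t}c_s(f(x_s))$. Let $u_t$ be the fraction of $W_0$ after round $t$ that is held by schedules which have made $d$ updates by then and whose history $\sigma$ satisfies $A_\sigma=f$. We claim that
\begin{equation}\label{eq:inv}
e^{B_t-D_1}\le P_t(1+ku_t)\qquad(0\le t\le m).
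\end{equation}
Fix $t$, and take all weights after round $t$. Let $b(g)=\sum_{s\le t}b_s(g)$. Let $\xi(g)$ and $\xi(f)$ be the sums of $\xi_s(g_s)$ and $\xi_s(f(x_s))$ over the balanced rounds $s\le t$.

For $0\le j\le J$, independently build a random schedule $G_j$ as follows. Go through $s=1,\dots,t$, and whenever the current vote differs from $f(x_s)$, add round $s$ with output $f(x_s)$ with probability $r_j$. Let $Q_j$ be the distribution of $G_j$. The history of $G_j$ is an $f$-record, so it has at most $d$ terms. Its expected length is $r_j$ times the expected number of disagreements with $f$. So $G_j$ disagrees with $f$ in at most $d/r_j$ of the first $t$ rounds on average. Also $Q_j(g)\le r_j^{|T_g|}$, which gives
\begin{equation}\label{eq:ratio}
Q_j(g)/\pi(g)\le e^d(4^jkL^2)^{|T_g|}.
\end{equation}
We will use the following form of Jensen's inequality. If $G$ has distribution $Q$ and $w$ is positive, then
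\begin{equation}\label{eq:gibbs}
\E\ln\frac{w(G)}{Q(G)}\le\ln\sum_{g:\,Q(g)>0}w(g).
\end{equation}

First we compare $f$ with $G_0$. In a greedy round we have $c_s(f(x_s))\le b_s(G_0)$, since by Lemma~\ref{lem:record} the schedule $G_0$ votes with $f$ once it is finished. In a balanced round, we use $c_s(y)=\lambda\xi_s(y)-\one[y\notin R_s](\lambda-\theta)/k$ and $0\le\lambda-\theta\le\lambda^2/2$. As $d/r_0=m/L^2$, we obtain
\begin{equation}\label{eq:compare}
B_t\le\E\,b(G_0)+\lambda\,\E[\xi(f)-\xi(G_0)]+\frac{\lambda^2N}{2L^2}.
\end{equation}

Next let $\chi(g)=k$ if $|T_g|=d$, and $\chi(g)=1$ otherwise. By \eqref{eq:ratio}, we have $Q_0(g)\le e^dL^{2d}k^{d-1}\chi(g)\pi(g)$. By Lemma~\ref{lem:record}, the sum of $\chi(g)w_0(g)$ over the support of $Q_0$ is at most $W_0(1+ku_t)$. Since $w_0(g)=\pi(g)e^{b(g)}$, applying \eqref{eq:gibbs} to $\chi w_0$ gives
\begin{equation}\label{eq:top}
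\E\,b(G_0)\le(d-1)\ln k+2d\ln L+d+\ln W_0+\ln(1+ku_t).
\end{equation}

Now let $1\le j\le J$. By \eqref{eq:ratio}, both $\ln(Q_{j-1}/\pi)$ and $\ln(Q_j/\pi)$ are at most $d(1+\ln k+j\ln4+2\ln L)\le3jdL$. The expected number of rounds $s\le t$ in which $G_{j-1}$ and $G_j$ disagree is at most $2d/r_{j-1}=8m/(4^jL^2)$. Applying \eqref{eq:gibbs} to $w_j$ and the pair $(G_{j-1},G_j)$, we get
\begin{align*}
\E[\xi(G_j)-\xi(G_{j-1})]&\le\frac{\ln W_j}{\gamma_j}+\frac{6jdL}{\gamma_j}+\frac{16\gamma_jN}{4^jL^2}\\
&\le\frac{\ln W_j}{\gamma_j}+6jdL+(6j+16)2^{-j}H.
\end{align*}
Since $r_J=1$, the schedule $G_J$ disagrees with $f$ in at most $d$ of the first $t$ rounds, so $\xi(f)-\xi(G_J)\le d$. Summing over $j$ and using \eqref{eq:J} gives
\begin{equation}\label{eq:chain}
\E[\xi(f)-\xi(G_0)]\le\sum_{j=1}^J\frac{\ln W_j}{\gamma_j}+(78+28)H+d.
\end{equation}
Substituting \eqref{eq:top} and \eqref{eq:chain} into \eqref{eq:compare} proves \eqref{eq:inv}.

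\medskip\noindent\emph{Removing the factor $1+ku_t$.}
Call round $t+1$ \emph{critical} if it is not stale for $f$ and $B_t\ge D_1+\ln3$. In that case \eqref{eq:inv} gives $P_t(ku_t-1)\ge3-2P_t\ge1$. The schedules counted by $u_t$ are finished and vote for $f(x_{t+1})\notin R_{t+1}$, so the round is greedy with $v\ge u_t$. By \eqref{eq:greedy}, we have $P_{t+1}\le P_t-\theta/k$. Thus there are at most $k/\theta$ critical rounds.

Each round increases $B$ by at most $\theta/k\le1$, and stale rounds do not change it. Let $t_0$ be the last index with $B_{t_0}<D_1+\ln3$, which exists since $B_0=0$. Every round after round $t_0+1$ is stale or critical. Therefore $B_m\le D_1+\ln3+1+1\le D_1+4$.

Finally, any round with $z_t=f(x_t)\notin R_t$ is a hit for $f$. So Lemma~\ref{lem:stale} gives $B_m\ge\theta(m-S)/k-\lambda\eta$.
\end{proof}

The two learners together cover all values of $\eta$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
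Let $m$ be the optimal mistake bound for $F$ in either scenario. It is finite by Theorem~\ref{thm:vote}. Let $n=(m-S)/k$. We may assume that $n>\eta$, and we must show that $I=I_\eta(n)$ is at most $D^+$. If $n\le d$, then $I\le d$. If $d<n\le dL^7$, then Corollary~\ref{cor:vote} suffices.

Suppose that $n>dL^7$. Corollary~\ref{cor:vote} gives
\[
\frac In\le\frac{L+\ln(n/d)}{n/d}\le\frac{L+7\ln L}{L^7}<0.1.
\]
With $x=\eta/n$ we have $I/n=1-x+x\ln x$, which exceeds $0.15$ for $0\le x\le1/2$. So $\eta>n/2$. Hence $\lambda=\ln(n/\eta)$ lies in $(0,1)$, and $N=m/k$ satisfies $dL^7\le N\le n+\eta\le3\eta$. By Lemma~\ref{lem:rate}(a), we have $\lambda^2N\le6I$. For this $\lambda$, the left side in Lemma~\ref{lem:chain} equals $I$. Thus
\begin{align*}
I&\le(d-1)\ln k+2d\ln L+2d+4+\frac{3I}{L^2}+106\sqrt{\frac{6Id}{L}}\\
&\le(d-1)\ln k+2d\ln L+O(d)+\frac IL,
\end{align*}
where we used $L\ge4$ and $106\sqrt{6Id/L}\le\frac{I}{4L}+6\cdot106^2d$. Solving for $I$ gives $I\le(d-1)\ln k+2d\ln L+O(d)$.
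\end{proof}

\section{Lower bounds}\label{s:lower}

Following \cite{geneson,long}, we use linear functions over a finite field and their pairwise independence. As in \cite{gt24}, the adversary repeats each input for a block of rounds. It has to keep some function from being hit more than $\eta$ times, which is the objective in the pathological liar game \cite{cooper,epy}. For this we use a convex variant of the binomial weights of \cite{berlekamp,cesa}. Convexity lets us handle a learner who repeats a guess within a block.

\begin{lem}\label{lem:blocks}
Let $q$ be prime, and let $\ell\le q/2$ and $T$ be positive integers such that
\[
q^d\Pr[\Bin(T,\ell/q)\le\eta]>2(\eta+1)\ell T^2.
\]
Then the adversary can adaptively choose $x_1,\dots,x_{\ell T}\in\mathbb F_q^d$ so that, for any guesses $z_t\in\mathbb F_q$, some $v\in\mathbb F_q^d$ satisfies $v\cdot x_t=z_t$ for at most $\eta$ indices $t$.
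\end{lem}

\begin{proof}
The adversary plays $T$ blocks of $\ell$ rounds, with one input per block. Let $p=\ell/q$ and
\[
\varphi_i(n)=\E\max\bigl(0,\eta+1-n-\Bin(i,p)\bigr).
\]
Each $\varphi_i$ is convex, nonincreasing, and $1$-Lipschitz, and it vanishes for $n\ge\eta+1$. Moreover, $\varphi_i(n)=(1-p)\varphi_{i-1}(n)+p\varphi_{i-1}(n+1)$. When $i$ blocks remain, let $n_v$ be the number of past rounds with $v\cdot x_t=z_t$, and let $\Psi_i=\sum_v\varphi_i(n_v)$. It suffices to ensure that $\Psi_0>0$.

Suppose that $i\ge1$ blocks remain, and let $\delta_v=\varphi_{i-1}(n_v)-\varphi_{i-1}(n_v+1)$. Since $0\le\delta_v\le1$ and $p\le1/2$, we have $\sum_v\delta_v^2\le\sum_v\varphi_{i-1}(n_v)\le2\Psi_i$. For $x\in\mathbb F_q^d$ and $y\in\mathbb F_q$, let
\[
\Delta_y(x)=\sum_v\delta_v\bigl(\one[v\cdot x=y]-1/q\bigr).
\]
Distinct linear functions agree on a uniformly random $x$ with probability $1/q$. Hence
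\[
\E\sum_y\Delta_y(x)^2=\sum_{v,v'}\delta_v\delta_{v'}\bigl(\Pr[v\cdot x=v'\cdot x]-1/q\bigr)\le\sum_v\delta_v^2.
\]
So the adversary can use an input $x$ with $\sum_y\Delta_y(x)^2\le2\Psi_i$ for the next block.

Let $c_y$ be the minimum of $\eta+1$ and the number of times that $y$ is guessed in this block. Then $\sum_yc_y\le\ell$ and $\sum_yc_y^2\le(\eta+1)\ell$. Put $\kappa=\sqrt{2(\eta+1)\ell}$. By convexity and the Cauchy--Schwarz inequality,
\begin{align*}
\Psi_{i-1}&=\sum_v\varphi_{i-1}(n_v+c_{v\cdot x})\ge\sum_v\bigl(\varphi_{i-1}(n_v)-c_{v\cdot x}\delta_v\bigr)\\
&\ge\sum_v\bigl(\varphi_{i-1}(n_v)-p\delta_v\bigr)-\sum_yc_y\Delta_y(x)\ge\Psi_i-\kappa\sqrt{\Psi_i}.
\end{align*}
If $\sqrt{\Psi_i}>\kappa i$, it follows that $\sqrt{\Psi_{i-1}}\ge\sqrt{\Psi_i}-\kappa>\kappa(i-1)$. The hypothesis gives $\Psi_T\ge q^d\Pr[\Bin(T,p)\le\eta]>\kappa^2T^2$, so $\Psi_0>0$ by induction.
\end{proof}

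When $k$ is not prime, leaving some outputs unused would lose a term linear in $\eta$. We assign those outputs to constant functions instead.

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
For a prime $q\le k$, identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Let $F$ be the family on $\mathbb F_q^d\times\mathbb N$ consisting of the linear functions $(x,i)\mapsto v\cdot x$ and the constant functions with values $q,\dots,k-1$. The linear functions have standard mistake bound $d$: the adversary can force a mistake on each vector of a basis, and the learner need not err in the span of earlier inputs. The first revealed output shows whether the hidden function is one of the added constants, and if so it determines the function. Thus $\optstd(F)=d$.

We will find an integer $m\ge k\mu_\eta(D^-)$ and a strategy that answers NO for $m$ rounds while some $f\in F$ has at most $\eta$ hits. The input in round $t$ will have second coordinate $t$, so all $m$ inputs are distinct.

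Such a strategy proves the bound in the lie scenario. In the exception scenario, the adversary continues as follows. It picks a set $E$ of $\eta$ inputs that contains all inputs where $f$ was hit. At most one output has been rejected for each element of $E$. The adversary presents each element of $E$ another $k-2$ times and always answers NO. Let $h$ agree with $f$ outside $E$ and take an output that was never rejected at each element of $E$. All $m+(k-2)\eta$ answers are truthful for $h$, as required.

It remains to find the strategy. If $D^-\le0$, take $q=2$ and $m=k\eta$, and use $x=(1,0,\dots,0)$ in every round. Some output is guessed at most $\eta$ times, and some member of $F$ takes this value at $x$.

Now let $D^->0$. By increasing $C$, we may assume that $k$ exceeds any given constant. For all large $k$ there is a prime in $[k-k^{0.525},k]$ \cite{bhp}, so we can choose $q$ with $(1-1/L)k\le q\le k$. Let $\ell=\lfloor q/L\rfloor$ and $p=\ell/q$, so that $\frac1{2L}\le p\le\frac1L$. For a constant $C_1$ to be chosen, let
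\[
D=(d-1)\ln q-C_1\bigl(d+\ln L+\ln(\eta+1)\bigr).
\]
We take $C\ge C_1+3$. Since $\ln q\ge\ln k-1$, this gives $D-2d\ge D^->0$. Let $T=\lceil\mu_\eta(D)/p\rceil$ and $u=pT$. By Lemma~\ref{lem:rate}(c), we have $D\le I_\eta(u)\le D+1\le dL$ and $T\le4L(\eta+dL)+1$.

The distribution $\Bin(T,\eta/T)$ has mode $\eta$, so it gives $\eta$ probability at least $1/(T+1)$. Comparing it with $\Bin(T,p)$, we get $\Pr[\Bin(T,p)=\eta]\ge e^{-K}/(T+1)$, where
\begin{align*}
K&=\eta\ln\frac\eta u+(T-\eta)\ln\frac{T-\eta}{T-u}\le I_\eta(u)+\frac{(u-\eta)^2}{T-u}\\
&\le\Bigl(1+\frac{2p}{1-p}\Bigr)I_\eta(u)\le D+1+4d.
\end{align*}
Here $0\ln0=0$, and we used $\ln(1+x)\le x$ and Lemma~\ref{lem:rate}(a). Since $\ell\le q$, the hypothesis of Lemma~\ref{lem:blocks} holds provided that
\[
(d-1)\ln q-D>1+4d+\ln(2\eta+2)+3\ln(T+1).
\]
The right side is $O(d+\ln L+\ln(\eta+1))$, with a constant independent of $C_1$. So this holds for a large enough absolute constant $C_1$.

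The adversary answers NO for $m=\ell T+(k-q)\eta$ rounds. It chooses inputs by the strategy of Lemma~\ref{lem:blocks}, advancing that strategy only when the guess lies in $\mathbb F_q$, and choosing $x$ arbitrarily once the strategy has ended. If at most $\ell T$ guesses lie in $\mathbb F_q$, then some linear function has at most $\eta$ hits, since completing the play could only add hits. Otherwise fewer than $(k-q)\eta$ guesses lie outside $\mathbb F_q$, so one of the added constants has at most $\eta$ hits. Finally, $m/k=\eta+\frac qk(u-\eta)$, so Lemma~\ref{lem:rate}(b) gives
\[
I_\eta(m/k)\ge(1-1/L)^2D\ge D-2d\ge D^-.\qedhere
\]
\end{proof}

\section{The worst-case error in the two scenarios}\label{s:compare}

We now turn Theorem~\ref{main} into explicit asymptotics, and then we count the operations used by the first learner.

\subsection{Agnostic learning without operation caps}

\begin{cor}\label{cor:first}
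Let $d\ge2$, $\eta\ge0$, and $\mu=\mu_\eta((d-1)\ln k)$. With $\varepsilon=(\ln L)/L$, we have
\[
\optlie(k,d,\eta)=(1+O(\varepsilon))k\mu,\qquad\optag(k,d,\eta)=(1+O(\varepsilon))k(\mu+\eta).
\]
In particular, the maximum of $\optbs(F)$ over families with $k$ outputs and $\optstd(F)=d$ is $(1+O(\varepsilon))(d-1)k\ln k$.
\end{cor}

\begin{proof}
Let $D=(d-1)\ln k=\Theta(dL)$ and $\nu(\cdot)=\mu_\eta(\cdot)-\eta$. Lemma~\ref{lem:rate}(b) implies that $\nu(sD)\ge s\nu(D)$ for $s\le1$ and $\nu(sD)\le s\nu(D)$ for $s\ge1$. Therefore
\begin{equation}\label{eq:nu}
\Bigl(1-O\Bigl(\varepsilon+\frac{\ln(\eta+1)}{D}\Bigr)\Bigr)\nu(D)\le\nu(D^-)\le\nu(D^+)\le(1+O(\varepsilon))\nu(D).
\end{equation}
If $\eta\le DL^2$, then $\ln(\eta+1)/D=O(\varepsilon)$. If $\eta>DL^2$, then $\nu(D)=O(\eta/L)$ by Lemma~\ref{lem:rate}(c), and we use $\nu(D^-)\ge0$. In both cases $\mu_\eta(D^\pm)=(1+O(\varepsilon))\mu$. The result follows from Theorem~\ref{main}, since $2\eta=O(\varepsilon k\mu)$.
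\end{proof}

The next corollary concerns the second-order term. Its first part reduces to the bound of \cite{filmus0} when $k=2$.

\begin{cor}\label{cor:second}
For all $k\ge2$, $d\ge1$, and $\eta\ge0$, both
\[
\optlie(k,d,\eta)-k\eta\qquad\text{and}\qquad\optag(k,d,\eta)-(2k-2)\eta
\]
are nonnegative and $O(k\sqrt{\eta d\ln k}+dk\ln k)$. If $k\to\infty$ with $d\ge2$, $\eta=\omega(d\ln k)$, and $\ln\eta=o(d\ln k)$, then both are
\[
(1+o(1))\,k\sqrt{2\eta(d-1)\ln k}.
\]
\end{cor}

\begin{proof}
The first claim follows from Theorem~\ref{main} and Lemma~\ref{lem:rate}(c), since $D^+=O(d\ln k)$. For the second, combine \eqref{eq:nu} with the bounds $\sqrt{2\eta D}\le\nu(D)\le\sqrt{2\eta D}+D$ from Lemma~\ref{lem:rate}.
\end{proof}

We can now describe all pairs of constants that are valid in \eqref{eq:glt} for large $k$.

\begin{cor}\label{cor:constants}
Fix $c_1,c_2>0$. The bound
\[
\optag(k,d,\eta)\le(1+o(1))(c_1dk\ln k+c_2k\eta)
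\]
holds uniformly in $d\ge1$ and $\eta\ge0$ if and only if
\[
c_1>1\qquad\text{and}\qquad c_2\ge1+c_1\ln\frac{c_1}{c_1-1}.
\]
The same statement holds for $\optlie$, with the second condition replaced by $c_2\ge c_1\ln\frac{c_1}{c_1-1}$. Every valid pair is achieved by a learner that does not know $\eta$.
\end{cor}

\begin{proof}
For sufficiency, apply Theorem~\ref{thm:vote} with $\beta=1-1/c_1$ and $\alpha=1/L$.

For necessity, fix $s>1$ and take $d=k$ and $\eta=\lceil(d-1)\ln k/(s-1-\ln s)\rceil$. Then $\mu=(1+o(1))s\eta$ in Corollary~\ref{cor:first}. So in the lie scenario we need
\[
s\le c_1(s-1-\ln s)+c_2\qquad\text{for all }s>1.
\]
If $c_1\le1$, this fails for large $s$. If $c_1>1$, then taking $s=c_1/(c_1-1)$ gives $c_2\ge c_1\ln s$. In the exception scenario the left side is $s+1$, and the argument is the same.
\end{proof}

\subsection{Agnostic learning with operation caps}

A copy in Theorem~\ref{thm:vote} is determined by a short list of updates. This limits the number of copies, and hence the number of operations.

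\begin{thm}\label{thm:cap}
Let $F$ be a family with $k$ outputs whose inputs have $r\ge1$ real entries, and suppose that $M=\capstd(F,a)$ satisfies $2\le M<\infty$. Let $\mu=\mu_\eta((M-1)\ln k)$ and $\varepsilon=(\ln L)/L$. Then for some $a'=(a+r)(k+\eta/M)^{O(M)}$, we have
\begin{align*}
\caplie(F,\eta,a')&\le(1+O(\varepsilon))k\mu,\\
\capag(F,\eta,a')&\le(1+O(\varepsilon))k(\mu+\eta).
\end{align*}
\end{thm}

\begin{proof}
We apply Theorem~\ref{thm:vote} with $d=M$ to an algorithm $A$ that attains $\capstd(F,a)$. On any history for which $A$ has no circuit within the cap, we use the guess $0$. Let $\beta$ be the point of $[1/L,1-1/L]$ closest to $\eta/\mu$, and let $\alpha=(1-\beta)/L$. With $D=(M-1)\ln k$, we claim that
\[
\frac{D+\eta\ln(1/\beta)}{1-\beta}\le(1+O(\varepsilon))\mu.
\]
If $\beta=\eta/\mu$, then the left side equals $\mu$. If $\eta/\mu<1/L$, then $D\le\mu$ and $\eta\ln(1/\beta)\le\varepsilon\mu$. If $\eta/\mu>1-1/L$, then Lemma~\ref{lem:rate}(a) gives $D\le\mu/L^2$, so the left side is at most $\mu/L+(1+O(1/L))\eta$. This proves the claim. Also $M\ln(1/\alpha)+1=O(\varepsilon D)$ and $1-\alpha-\beta=(1-\beta)(1-1/L)$. So the learner has a mistake bound $m\le S+(1+O(\varepsilon))k\mu$, and $m=O(k(M\ln k+\eta))$.

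No copy is split twice in one round. So each copy is determined by a list of at most $M$ pairs, each consisting of a round and an output, with the rounds in nondecreasing order. Including the round in progress, the number of copies is at most
\[
Q=k^M\binom{m+1+M}{M}\le\Bigl(ek\Bigl(1+\frac{m+1}{M}\Bigr)\Bigr)^M=(k+\eta/M)^{O(M)}.
\]
In each round, comparing the input with the at most $m$ stored inputs takes $O(rm)$ operations. There are at most $m+1$ outcomes, and the outcome determines $R_t$ and which copies abstain. For each outcome, evaluating the copies takes at most $aQ$ operations. The splits, the vote, and the updates left over from the previous round take $O(kQ)$ more. One circuit can process all of the outcomes and select the right one, using $O(rm+(m+1)(a+k)Q)$ operations in total. This has the required form.
\end{proof}

In the lie scenario no inputs need to be compared, so $a+r$ can be replaced by $a+1$.

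\section{Conclusion}\label{s:conclusion}

We determined the leading term of the worst-case error for agnostic learning with bandit feedback as $k\to\infty$, for all $d\ge2$ and all $\eta$. The remaining gap is the difference between $D^-$ and $D^+$ in Theorem~\ref{main}. Part of this difference is present even when $\eta=0$.

\begin{problem}
Is $\optbs(F)\le(d-1)k\ln k+O(dk)$ whenever $\optstd(F)=d$, or is a term of order $dk\ln\ln k$ sometimes necessary?
\end{problem}

Our lower bound also loses $O(\ln(\eta+1))$ in the argument of $\mu_\eta$. Once $\ln\eta$ is comparable to $d\ln k$, we know the leading terms $k\eta$ and $(2k-2)\eta$, but not the next term.

\begin{problem}
Determine the growth of $\optlie(k,d,\eta)-k\eta$ when $k$ is large and $\ln\eta=\Omega(d\ln k)$.
\end{problem}

Finally, the cap in Theorem~\ref{thm:cap} is still exponential in $M$, and we have no matching lower bound on the number of operations.

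\end{document}
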